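\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Gs}{\Gamma_{\rm sym}}

\begin{document}

\title[The size of convex uncertainty sets]{The size of convex uncertainty sets
for chance constraints with polynomial perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An uncertainty set in $\re^r$ is called safe if any $m$ polynomial inequalities of
degree $d$ that hold on it also hold jointly with probability at least $1-\epsilon$.
For $d\ge2$, a safe ellipsoid must itself have probability at least $1-\epsilon$.
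We study how much smaller other convex sets can be. Let $M=m\binom{r+d}{d}$.
For log-concave elliptical distributions, with $r\ge5$, $2^{-r}\le\epsilon<1/2$ and
$M\le2^{r^2}$, the best symmetric convex set reduces the equivalent ellipsoid size by
a fraction of exact order $M^{-2/r}$. For one constraint, Gaussian perturbation,
fixed $\epsilon<1/2$ and $r\to\infty$, the least probability of a safe compact convex
set tends to $0$ if $d/r^{5/4}\to0$, and to $1-\epsilon$ if $d/r^{5/4}\to\infty$.
The lower bounds rest on separation theorems for convex bodies. In particular, a
single polynomial inequality of degree $O(r/\sqrt\delta)$ approximates any symmetric
convex body within the factor $1+\delta\le2$. This degree has the optimal order for
small $\delta\ge4^{-r}$.
\end{abstract}

\maketitle

\section{Introduction}
A chance constrained optimization (CCO) problem with polynomial perturbation has the form
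\begin{equation}\label{eq:cco}
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad
\PP\{\xi:\ h_1(x,\xi)\ge0,\ldots,h_m(x,\xi)\ge0\}\ge1-\epsilon,
\end{equation}
where each $h_i$ is a polynomial of degree at most $d$ in the random vector
$\xi\in\re^r$. The constraint is \emph{individual} if $m=1$ and \emph{joint} otherwise.
An uncertainty set $U\subseteq\re^r$ gives the robust approximation
\begin{equation}\label{eq:rob}
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad h_i(x,\xi)\ge0\quad(\xi\in U,\ i=1,\ldots,m).
\end{equation}

Rao, Yang, Zhou and Zhong \cite{RYZZ} solve \eqref{eq:rob} for $m=1$, under convexity
assumptions in $x$, by semidefinite relaxations. Their uncertainty sets are the ellipsoids
\[
E_\Gamma:=\{\xi:\ (\xi-\mu)^T\Lambda^{-1}(\xi-\mu)\le\Gamma\},
\]
where $\mu$ is the mean and $\Lambda$ is the covariance of $\xi$. Following \cite{HHL},
they start from an estimate of the quantile
\[
\hat\Gamma=\hat\Gamma(\epsilon):=\inf\{\Gamma:\ \PP(E_\Gamma)\ge1-\epsilon\},
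\]
and then reduce the size by bisection. In \cite[Example~6.5]{RYZZ}, an ellipsoid of
probability $0.303$ yields a solution that is feasible with probability $0.95$. So the
coverage condition $\PP(U)\ge1-\epsilon$ can be far from necessary for one instance.
We ask how far it can be weakened for all instances of a given degree.

Call $U$ \emph{$(m,d,\epsilon)$-safe}, or simply \emph{safe}, if
\begin{equation}\label{eq:safe}
p_1,\ldots,p_m\ge0\text{ on }U\quad\Longrightarrow\quad
\PP\{\xi:\ p_1(\xi)\ge0,\ldots,p_m(\xi)\ge0\}\ge1-\epsilon
\end{equation}
for all polynomials $p_i$ of degree at most $d$. If $U$ is safe, every feasible point of
\eqref{eq:rob} is feasible for \eqref{eq:cco}. Conversely, suppose $p_1,\ldots,p_m$ violate
\eqref{eq:safe}, and take $X=\re$, $f(x)=x$, $h_i=x+p_i(\xi)$. For every nonempty compact
subset of $U$, the robust optimizer satisfies $x^*\le0$ and is infeasible for \eqref{eq:cco}.
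Thus lower bounds for safe sets also limit, in the worst case, every rule that tunes the
size of a fixed shape.

For $d\ge2$ an ellipsoid is safe only if its probability is at least $1-\epsilon$, because
its defining quadratic may serve as $p_1$. Any gain must therefore come from other shapes.
We consider compact convex sets. Some such restriction is needed, since finite sets can be
safe. To compare a set with the ellipsoids of \cite{RYZZ}, put
\[
\size(U):=\inf\{\Gamma\ge0:\ \PP(E_\Gamma)\ge\PP(U)\}.
\]
Let $\Gs$ be the infimum of $\size(U)$ over safe compact convex sets symmetric about $\mu$.
This amounts to replacing the ellipsoidal norm by an arbitrary norm. Let $\pi_*$ be the
infimum of $\PP(U)$ over all safe compact convex sets.

For constraints that are linear or concave in $\xi$, sets of small probability are known to
give probabilistic guarantees \cite{BN,BGK}. Uniform guarantees from finitely many samples
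follow from Vapnik--Chervonenkis (VC) theory \cite{HW,BEHW}, and they are applied to
constraint sampling in \cite{FV}. Our safe sets are convex hulls of such samples.

A lower bound requires polynomial inequalities that enclose a given convex body tightly.
Barvinok \cite{Ba03} approximates a norm by the $2k$th root of a form of degree $2k$, within
the factor $\binom{r+k-1}{k}^{1/2k}$. See \cite{BV} for a survey and \cite{Li} for lower
bounds concerning forms. In \cite{Ba14}, Barvinok combines John's theorem with Chebyshev
polynomials to construct polytopes. Applied to a single inequality, that argument gives the
factor $1+\delta$ with degree $O(r\delta^{-1/2}\log(1/\delta))$. For polytopes, Nasz\'odi,
Nazarov and Ryabogin \cite{NNR} removed the logarithm. In polar form, they show that
$e^{O(r)}\delta^{-(r-1)/2}$ linear inequalities suffice for a symmetric body. If containment
is not required, one inequality of degree $O(\sqrt r)$ approximates any convex set up to a
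fixed error in Gaussian measure \cite{KOS}.

\subsection*{Contribution}
Throughout, $r\ge5$, and $M:=m\binom{r+d}{d}$ is the number of coefficients of
$p_1,\ldots,p_m$. The letters $c,C$ denote positive absolute constants.
\begin{itemize}
\item If $M\ge140^r$, every symmetric convex body is approximated within the factor
$1+CM^{-2/r}$ by $m$ inequalities of degree $d$ (Theorem~\ref{thm:global}). This is optimal
up to $C$ when also $M\le2^{r^2}$ (Corollary~\ref{cor:sharp}). In this range only the total
number of coefficients matters. For $m=1$ the result removes the logarithm mentioned above.
The case $d=1$ is already contained in \cite{NNR}.

\item For log-concave elliptical distributions, $2^{-r}\le\epsilon<1/2$ and $M\le2^{r^2}$,
\[
c\,M^{-2/r}\ \le\ 1-\Gs/\hat\Gamma\ \le\ C\,M^{-2/r}
\]
(Theorem~\ref{thm:main}). This covers joint constraints, which \cite{RYZZ} lists as future
work. For $m=1$, $2\le d\le r$ and fixed $\epsilon$, we also determine $\Gs$ up to a factor
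$O(\log(2r/d))$ (Theorem~\ref{thm:low}).

\item Without symmetry, we find the degree at which the coverage condition becomes necessary.
Let $m=1$, fix $\epsilon<1/2$, and let $r\to\infty$. For Gaussian $\xi$,
\[
\pi_*\to0\iff d/r^{5/4}\to0,\qquad \pi_*\to1-\epsilon\iff d/r^{5/4}\to\infty.
\]
For the uniform distribution on an ellipsoid, the threshold is $r^{3/2}$.
\end{itemize}

Section~\ref{sc:pre} collects the tools. Sections~\ref{sc:ind} and~\ref{sc:joint} construct
worst-case individual and joint constraints. Section~\ref{sc:size} proves the size bounds.
Section~\ref{sc:ex} derives the two thresholds, and Section~\ref{sc:con} concludes.

\section{Preliminaries}\label{sc:pre}
\subsection*{Notation}
We take $\mu=0$, and ``symmetric'' means symmetric about the origin. The Euclidean norm is
$|\cdot|$ and its closed unit ball is $B$. A convex body is a compact convex set with nonempty
interior. If $0$ is interior to a convex body $U$, its polar and its gauge are
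\[
U^\circ:=\{\theta:\ \theta^T\xi\le1\ \forall\xi\in U\},\qquad
\|\xi\|_U:=\max_{\theta\in U^\circ}\theta^T\xi.
\]
Thus $tU=\{\xi:\|\xi\|_U\le t\}$ for $t>0$. The space of polynomials of degree at most $d$ is
$\re[\xi]_d$, and $\mathscr P_d(U)$ is the cone of those that are nonnegative on $U$. The
dimension $N_d:=\binom{r+d}{d}$ of $\re[\xi]_d$ satisfies
\begin{equation}\label{eq:N}
N_d/N_{d-1}=1+r/d,\qquad 1+d/r\le N_d^{1/r}\le e(1+d/r).
\end{equation}
We always have $m,d\ge1$ and $M=mN_d$. The constants $c,C$ may change from line to line, and so
may $c_\epsilon,C_\epsilon$, which depend only on $\epsilon$.

\subsection{Chebyshev polynomials}
The Chebyshev polynomial $T_a$ of degree $a\ge1$ satisfies $T_a(\cosh v)=\cosh(av)$ and
\begin{equation}\label{eq:pell}
1-T_a(t)^2=(1-t^2)\big(T_a'(t)/a\big)^2.
\end{equation}
For $k\ge1$, define
\begin{equation}\label{eq:tau}
\tau_k:=\min\{\tau\ge1:\ T_a(\tau)^2\ge N_k/N_{k-a}\text{ for some }a\in\{1,\ldots,k\}\}.
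\end{equation}
Then
\begin{equation}\label{eq:taubd}
\tau_k^2\le1+r/k,\qquad \tau_k\le\cosh\big((r+2)/k\big).
\end{equation}
The first bound comes from $a=1$. For the second, take $a=\lceil k/2\rceil$ and $v=(r+2)/k$.
By \eqref{eq:N},
\[
N_k/N_{k-a}\le e^{ra/(k-a+1)}\le e^{2ra/k}\le e^{2av}/4\le T_a(\cosh v)^2.
\]
If $d\ge4r$ and $k=\lfloor(d-1)/2\rfloor$, then $k\ge0.45d$ and $v\le3.2r/d\le1$. Since
$\cosh v\le1+0.55v^2$ on $[0,1]$, we get
\begin{equation}\label{eq:taud}
\tau_{\lfloor(d-1)/2\rfloor}<1+6r^2/d^2\qquad(d\ge4r).
\end{equation}

\subsection{Convex bodies and sampling}
We use four known results.
\begin{itemize}
\item[(F1)] (Milman; see \cite[Chapter~7]{Pi}.) There is an absolute constant $C_0$ such that
every symmetric convex body has an invertible linear image $W$ for which each of $W$ and
$W^\circ$ is covered by at most $C_0^r$ translates of $B$.
\item[(F2)] (\cite{LS,Gu}.) If $\PP$ is log-concave, $W$ is a symmetric convex body and $t\ge1$,
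then $1-\PP(tW)\le(1-\PP(W))^{(t+1)/2}$.
\item[(F3)] (\cite{BF,CP}.) The convex hull of $n\ge2$ points of $B$ has volume at most
$(C\log n/r)^{r/2}\vol(B)$.
\item[(F4)] (\cite{HW,BEHW}.) Let $\PP$ be a probability measure and $\eta\in(0,1/2]$. For a
countable family of measurable sets of VC dimension at most $v$, where $v\ge1$, some set of at
most $Cv\eta^{-1}\log(1/\eta)$ points meets every member of probability greater than $\eta$.
\end{itemize}
The next lemma is a standard consequence of (F4).

\begin{lemma}\label{lem:net}
Let $D$ be a closed ball and $\eta\in(0,1/2]$. There is a set $S\subseteq D$ with
\[
|S|\le C\,M\log M\cdot\eta^{-1}\log(1/\eta)
\]
such that $\PP\{\xi\in D:\min_ip_i(\xi)<0\}\le\eta$ for all $p_1,\ldots,p_m\in\mathscr P_d(S)$.
\end{lemma}
\begin{proof}
The sets $\{p<0\}$, with $p$ in a linear space of dimension $N_d$, have VC dimension at most
$N_d$. By Sauer's lemma, the sets $\{\xi\in D:\min_ip_i(\xi)<0\}$ cut out at most $(n+1)^M$
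subsets of any $n$ points. So their VC dimension is at most $CM\log M$. Apply (F4) to those
given by polynomials with rational coefficients, and discard the points outside $D$. For real
$p_i\in\mathscr P_d(S)$, choose rational $q_i$ with $p_i\le q_i\le p_i+1/j$ on $D$. Then
$\PP\{\xi\in D:\min_ip_i(\xi)<-1/j\}\le\eta$. Let $j\to\infty$.
\end{proof}

\section{CCO with an individual constraint}\label{sc:ind}
We look for a polynomial that is nonnegative on $U$ and negative outside a small dilation of
$U$. By duality, the obstruction is a measure that lies outside the dilation but satisfies the
localizing inequalities of $U$. We exclude it by comparing its Christoffel functions at two
degrees.

For a finite nonempty set $Y\subseteq\re^r$, let $H(j)$ be the dimension of the space of
restrictions of $\re[\xi]_j$ to $Y$. The following is a weak form of Macaulay's classical bound
on the growth of Hilbert functions. We include a proof.

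\begin{lemma}\label{lem:hilb}
The ratio $H(j)/N_j$ is nonincreasing in $j$.
\end{lemma}
\begin{proof}
Fix a graded monomial order. Call a monomial standard if, on $Y$, it is not a linear combination
of smaller monomials. There are $H(j)$ standard monomials of degree at most $j$, and every
divisor of a standard monomial is standard. Put
\[
A_j:=\Big\{(\alpha_0,\ldots,\alpha_r)\in\mathbb N^{r+1}:\ \sum_{i=0}^r\alpha_i=j,\
\xi_1^{\alpha_1}\cdots\xi_r^{\alpha_r}\text{ is standard}\Big\}.
\]
Then $|A_j|=H(j)$. Lowering a positive coordinate of $\alpha\in A_j$ by one gives an element of
$A_{j-1}$. Hence
\[
jH(j)=\sum_{\alpha\in A_j}\sum_{i=0}^r\alpha_i
\le\sum_{\beta\in A_{j-1}}\sum_{i=0}^r(\beta_i+1)=(j+r)H(j-1).
\]
The claim follows from \eqref{eq:N}.
\end{proof}

\begin{lemma}\label{lem:key}
Let $k\ge1$, and let $\nu$ be a positive measure with finite nonempty support $Y$. Suppose that
each $y\in Y$ is assigned an affine function $\ell_y$ with
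\begin{equation}\label{eq:loc}
\int q^2(1-\ell_y^2)\,d\nu\ge0\qquad\text{for all }q\in\re[\xi]_{k-1}.
\end{equation}
Then $|\ell_y(y)|\le\tau_k$ for some $y\in Y$.
\end{lemma}
\begin{proof}
For $y\in Y$, consider the reciprocal Christoffel function
\[
K_j(y):=\max\Big\{g(y)^2:\ g\in\re[\xi]_j,\ \int g^2d\nu\le1\Big\}>0.
\]
It equals $\sum_i\phi_i(y)^2$ for any orthonormal basis $(\phi_i)$ of the image of $\re[\xi]_j$
in $L^2(\nu)$. Thus $\int K_j\,d\nu=H(j)$.

Choose $a$ with $T_a(\tau_k)^2\ge N_k/N_{k-a}$. Fix $y$, and let $g$ attain $K_{k-a}(y)$. The
polynomial $q=g\,T_a'(\ell_y)/a$ has degree at most $k-1$. So \eqref{eq:pell} and \eqref{eq:loc}
give
\[
\int\big(g\,T_a(\ell_y)\big)^2d\nu\le\int g^2d\nu\le1.
\]
Since $g\,T_a(\ell_y)\in\re[\xi]_k$, it follows that
\[
K_k(y)\ge T_a(\ell_y(y))^2K_{k-a}(y).
\]
If $|\ell_y(y)|>\tau_k$ for every $y$, integration yields $H(k)>(N_k/N_{k-a})H(k-a)$. This
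contradicts Lemma~\ref{lem:hilb}.
\end{proof}

We also need a form of the separation theorem. Let $\mathcal C$ be a convex cone in a
finite-dimensional space, and let $\Omega$ be a compact set of linear functionals. Then
\begin{equation}\label{eq:alt}
\begin{gathered}
\text{either some $p\in\mathcal C$ has $\lambda(p)<0$ for all $\lambda\in\Omega$,}\\
\text{or some $\lambda\in\conv\Omega$ is nonnegative on $\mathcal C$.}
\end{gathered}
\end{equation}
Indeed, if the compact set $\conv\Omega$ misses the dual cone of $\mathcal C$, strict separation
gives such a $p$ in the closure of $\mathcal C$. By compactness, all nearby $p$ work as well.

\begin{theorem}\label{thm:one}
Let $U$ be a symmetric convex body, $k\ge1$ and $\tau>\tau_k$. There is
$p\in\mathscr P_{2k}(U)$ such that $p(\xi)<0$ whenever $\|\xi\|_U\ge\tau$.
\end{theorem}
\begin{proof}
Let $\mathcal C$ be the convex cone generated by
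\[
q^2\big(1-(\theta^T\xi)^2\big),\qquad q\in\re[\xi]_{k-1},\quad\theta\in U^\circ.
\]
By symmetry of $U$, we have $\mathcal C\subseteq\mathscr P_{2k}(U)$. Put
$L:=\{y:\|y\|_U\ge\tau\}$, and write $p_{[j]}$ for the homogeneous part of $p$ of degree $j$.
Let $\Omega$ consist of the following functionals on $\re[\xi]_{2k}$:
\[
p\mapsto p(y)/|y|^{2k}\quad(y\in L),\qquad p\mapsto p_{[2k]}(u)\quad(|u|=1).
\]
The latter are the limits of the former as $|y|\to\infty$, so $\Omega$ is compact.

Suppose the conclusion fails. By \eqref{eq:alt}, there are finitely supported nonnegative
measures $\nu$ on $L$ and $\nu_\infty$ on the unit sphere, not both zero, such that
\[
\int q^2\big(1-(\theta^T\xi)^2\big)\,d\nu\ \ge\
\int q_{[k-1]}(u)^2(\theta^Tu)^2\,d\nu_\infty(u)\ \ge\ 0
\]
for all $q\in\re[\xi]_{k-1}$ and $\theta\in U^\circ$. If $\nu=0$, take $u_0$ in the support of
$\nu_\infty$, take $q=(u_0^T\xi)^{k-1}$, and let $\theta$ be a small positive multiple of $u_0$.
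The middle integral is then positive, which is impossible. Hence $\nu\ne0$.

For each $y$ in the support of $\nu$, choose $\theta_y\in U^\circ$ with $\theta_y^Ty=\|y\|_U$.
The functions $\ell_y(\xi)=\theta_y^T\xi$ satisfy \eqref{eq:loc}, and $\ell_y(y)\ge\tau>\tau_k$.
This contradicts Lemma~\ref{lem:key}.
\end{proof}

The use of Chebyshev polynomials together with a dimension count comes from \cite{Ba14}. The
condition there corresponds, up to a constant, to $a=k$ in \eqref{eq:tau}. Lemma~\ref{lem:key}
allows $a$ near $k/2$. This replaces $N_k$ by a ratio of size $e^{O(r)}$, and so removes the
logarithm. By \eqref{eq:taud}, degree $\lceil4r/\sqrt\delta\,\rceil$ suffices for
$\tau=1+\delta\le2$.

\begin{cor}\label{cor:one}
For an arbitrary distribution $\PP$, every $(1,2k,\epsilon)$-safe symmetric convex body $U$
satisfies $\PP(\tau_kU)\ge1-\epsilon$.
\end{cor}
\begin{proof}
For $\tau>\tau_k$, Theorem~\ref{thm:one} gives $\PP(\tau U)\ge\PP\{p\ge0\}\ge1-\epsilon$.
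Let $\tau$ decrease to $\tau_k$.
\end{proof}

\section{CCO with joint constraints}\label{sc:joint}
With $m$ constraints, we can split the exterior of $U$ into $m$ pieces and use one polynomial
for each. The next lemma shows that a flat piece is easier to separate. It needs no symmetry.

\begin{lemma}\label{lem:flat}
Let $U$ be a convex body with $0$ in its interior, let $L$ be compact, and let $\rho,\delta>0$.
Suppose that for each $y\in L$ there is $\theta_y\in U^\circ$ with
\[
\theta_y^Ty\ge1+\delta,\qquad\theta_y^T\xi\ge1-\rho^2\quad\text{for all }\xi\in L.
\]
If $1+2\delta/\rho^2>\tau_k$, then some $p\in\mathscr P_{2k+1}(U)$ is negative on $L$.
\end{lemma}
\begin{proof}
Suppose not. Apply \eqref{eq:alt} to $\mathscr P_{2k+1}(U)$ and the evaluations at points of $L$.
We obtain a finitely supported probability measure $\nu$ on $L$ with $\int p\,d\nu\ge0$ for all
$p\in\mathscr P_{2k+1}(U)$. Put
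\[
\ell_y(\xi):=1+2(\theta_y^T\xi-1)/\rho^2.
\]
Then $\ell_y\le1$ on $U$ and $\ell_y\ge-1$ on $L$. For $q\in\re[\xi]_{k-1}$, write
\[
2q^2(1-\ell_y^2)=q^2(1+\ell_y)^2(1-\ell_y)+q^2(1-\ell_y)^2(1+\ell_y).
\]
The first term belongs to $\mathscr P_{2k+1}(U)$, and the second is nonnegative on $L$. So
\eqref{eq:loc} holds. Since $\ell_y(y)\ge1+2\delta/\rho^2>\tau_k$ for all $y$, this contradicts
Lemma~\ref{lem:key}.
\end{proof}

To obtain flat pieces, we group points according to the sum of the point and a normal vector.
This device goes back to Bronshtein and Ivanov \cite{BI} and is also used in \cite{NNR}.

\begin{theorem}\label{thm:local}
There is an absolute constant $C_2$ with the following property. Let $U$ be a convex body with
$0$ in its interior, let $W=U\cap(-U)$, and let $s\ge1$. For all $m,d\ge1$, there are
$p_1,\ldots,p_m\in\mathscr P_d(U)$ such that $\min_ip_i<0$ on
\[
L:=\{\xi\in sW:\ \|\xi\|_U\ge1+C_2\,s\,M^{-2/r}\}.
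\]
\end{theorem}
\begin{proof}
The statement is invariant under invertible linear maps, so assume that $W$ is positioned as in
(F1). Put
\[
C_1:=6C_0^2,\quad C_2:=26e^2C_1^2,\quad\rho:=C_1\sqrt s\,m^{-1/r},\quad\delta:=C_2sM^{-2/r}.
\]
By \eqref{eq:N},
\begin{equation}\label{eq:delta}
\delta\ge26\rho^2/(1+d/r)^2.
\end{equation}
Consider the compact set $Z:=\{(\xi,\theta)\in L\times U^\circ:\theta^T\xi=\|\xi\|_U\}$. We claim
that $Z$ is a union of at most $m$ compact sets $Z_i$ such that
\begin{equation}\label{eq:piece}
(\theta')^T\xi\ge\|\xi\|_U-\rho^2\qquad\text{for all }(\xi,\theta),(\xi',\theta')\in Z_i.
\end{equation}
Since $U^\circ\subseteq W^\circ$, we always have
$\|\xi\|_U-(\theta')^T\xi=(\theta-\theta')^T\xi\le2s$. So one set suffices if $\rho>2\sqrt s$.

Assume $\rho\le2\sqrt s$. The map $z(\xi,\theta):=\xi/\sqrt s+\sqrt s\,\theta$ sends $Z$ into
$\sqrt s\,(W+W^\circ)$. By (F1), this set is covered by at most $C_0^{2r}$ balls of radius
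$2\sqrt s$. Each of them is covered by at most $(1+4\sqrt s/\rho)^r\le(6\sqrt s/\rho)^r$ closed
balls of radius $\rho$. This gives at most $m$ balls of radius $\rho$. Let the $Z_i$ be their
preimages in $Z$. For two pairs in the same $Z_i$, the inequality $4u^Tv\le|u+v|^2$ gives
\begin{align*}
\big(\|\xi\|_U-(\theta')^T\xi\big)+\big(\|\xi'\|_U-\theta^T\xi'\big)
&=(\theta-\theta')^T(\xi-\xi')\\
&\le\tfrac14|z(\xi,\theta)-z(\xi',\theta')|^2\le\rho^2.
\end{align*}
Both brackets on the left are nonnegative, so \eqref{eq:piece} holds.

Let $L_i$ be the projection of $Z_i$ to the first factor. These compact sets cover $L$. It
remains to find, for each nonempty $L_i$, a polynomial $p_i\in\mathscr P_d(U)$ that is negative
on $L_i$. Unused polynomials are set to $1$.

If $d<4r$, then $\delta>\rho^2$ by \eqref{eq:delta}. Take any $(\xi',\theta')\in Z_i$ and put
$p_i(\xi)=1-(\theta')^T\xi$. By \eqref{eq:piece}, $p_i\le\rho^2-\delta<0$ on $L_i$.

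If $d\ge4r$, then $2\delta/\rho^2\ge6r^2/d^2$ by \eqref{eq:delta}. In view of \eqref{eq:taud} and
\eqref{eq:piece}, Lemma~\ref{lem:flat} applies to $L_i$ with $k=\lfloor(d-1)/2\rfloor$.
\end{proof}

\begin{theorem}\label{thm:global}
Let $U$ be a symmetric convex body and $M\ge140^r$. There are $p_1,\ldots,p_m\in\re[\xi]_d$ with
\[
U\ \subseteq\ \{\xi:\ p_1(\xi)\ge0,\ldots,p_m(\xi)\ge0\}\ \subseteq\ (1+CM^{-2/r})\,U.
\]
\end{theorem}
\begin{proof}
Suppose $m<10^r$. Then $140\le M^{1/r}\le10e(1+d/r)$. Hence $d\ge4r$ and $M^{1/r}\le34d/r$. By
Theorem~\ref{thm:one} and \eqref{eq:taud}, one polynomial achieves the factor
$1+6r^2/d^2\le1+CM^{-2/r}$.

Suppose $m\ge10^r$. By the usual volume argument, $U^\circ$ is covered by at most $5^r$ sets
$\theta_j+\frac12U^\circ$ with $\theta_j\in U^\circ$. Then
$\|\xi\|_U\le\max_j\theta_j^T\xi+\frac12\|\xi\|_U$. So the inequalities $1-\theta_j^T\xi\ge0$
hold on $U$ and force $\xi\in2U$. At least $m/2$ polynomials remain. Choose them by
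Theorem~\ref{thm:local} with $s=2$.
\end{proof}

\section{Size of uncertainty set}\label{sc:size}
From now on, $0<\epsilon<1/2$ and $\PP$ is \emph{log-concave elliptical}. This means that, after
an affine change of variables making $\mu=0$ and $\Lambda=I$, it has a density $\psi(|\xi|)$ with
$\psi$ nonincreasing and log-concave. Such a change preserves safety and size, so we assume that
it has been made. Then $E_\Gamma=\sqrt\Gamma\,B$, and $\PP(U)=\PP(E_{\size(U)})$ for compact $U$.

Every safe compact convex set $U$ has $0$ in its interior. Otherwise a nonzero linear form is
nonnegative on $U$, and this form is negative with probability $1/2>\epsilon$.

\begin{lemma}\label{lem:size}
For compact $U$ and $\tau\ge1$,
\[
\size(U)\le\big(\vol(U)/\vol(B)\big)^{2/r},\qquad\size(\tau U)\le\tau^2\size(U).
\]
\end{lemma}
\begin{proof}
Since $\psi$ is nonincreasing, a centered ball has the largest probability among sets of its
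volume. This proves the first inequality.

For the second, put $w(t):=\tau^r\psi(\tau t)/\psi(t)$ where $\psi(t)>0$, and $w(t):=0$ elsewhere.
As $-\log\psi$ is convex and nondecreasing, $w$ is nonincreasing. Also
$\PP(\tau S)=\int_Sw(|\xi|)\,d\PP$ for every Borel set $S$. Let $E=E_{\size(U)}$, and let $\rho$
be its radius. Then
\[
(\mathbf 1_E(\xi)-\mathbf 1_U(\xi))\,(w(|\xi|)-w(\rho))\ge0\qquad\text{for all }\xi.
\]
Integrating and using $\PP(E)=\PP(U)$, we obtain $\PP(\tau U)\le\PP(\tau E)$.
\end{proof}

\subsection{Symmetric sets}
\begin{theorem}\label{thm:main}
Let $\PP$ be log-concave elliptical and $0<\epsilon<1/2$.
\begin{itemize}
\item[(i)] For all $m$ and $d$, we have $\Gs\ge(1-CM^{-2/r})\,\hat\Gamma$.
\item[(ii)] If $\epsilon\ge2^{-r}$ and $M\le2^{r^2}$, there is a safe symmetric polytope $U$ with
$\size(U)\le(1-cM^{-2/r})\,\hat\Gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
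(i) If $M<140^r$, the claim is trivial for $C\ge140^2$. Otherwise, let $U$ be a safe symmetric
convex body, and let $\tau$ be the factor in Theorem~\ref{thm:global}. Safety gives
$\PP(\tau U)\ge1-\epsilon$. By Lemma~\ref{lem:size},
$\hat\Gamma\le\size(\tau U)\le\tau^2\size(U)$. Now use $\tau^{-2}\ge1-2(\tau-1)$.

(ii) Let $t:=c_1M^{-2/r}$, where the absolute constant $c_1\le1/2$ is chosen below. Put
$\eta:=\epsilon t/32$ and $D:=(1+t/8)E_{\hat\Gamma}$. By (F2),
\[
1-\PP(D)\le\epsilon^{1+t/16}\le\epsilon\,2^{-t/16}\le\epsilon-\eta.
\]
Take $S\subseteq D$ from Lemma~\ref{lem:net}, let $n=|S|$, and put $U:=\conv(S\cup-S)$.
Inequalities $p_i\ge0$ that hold on $U$ fail with probability at most
$\eta+1-\PP(D)\le\epsilon$. Hence $U$ is safe.

To estimate $\vol(U)/\vol(D)$, rescale so that $D=B$. For each $\xi\in U$, some $v\in S\cup-S$
has $v^T\xi\ge|\xi|^2$, and then $|\xi-v|^2\le1-|\xi|^2$. So $U$ is covered by $\sqrt{1-t}\,B$
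and at most $2n$ balls of radius $\sqrt t$. This gives
\begin{equation}\label{eq:vol}
\vol(U)/\vol(D)\le(1-t)^{r/2}+2n\,t^{r/2}.
\end{equation}
We have $t^{r/2}=c_1^{r/2}/M$. The assumptions give $\log M\le r^2$, $t\ge c_14^{-r}$ and
$\eta\ge c_18^{-r}/32$. Moreover $r/2-2\ge r/10$, because $r\ge5$. Therefore
\[
\frac{2n\,t^{r/2}}{t}\le\frac{C\,c_1^{r/2}\log M\,\log(1/\eta)}{\eta t}
\le C^rc_1^{r/2-2}\log\frac e{c_1}\le\Big(C\,c_1^{1/10}\log\frac e{c_1}\Big)^r.
\]
Choose $c_1$ so that the last expression is at most $2^{-r/2}$. By convexity of $x\mapsto x^{r/2}$
and $t\le1/2$,
\[
(1-t/2)^{r/2}-(1-t)^{r/2}\ge\frac{rt}4(1-t)^{r/2-1}\ge t\,2^{-r/2}.
\]
So the right side of \eqref{eq:vol} is at most $(1-t/2)^{r/2}$. By Lemma~\ref{lem:size},
\[
\size(U)\le(1-t/2)(1+t/8)^2\,\hat\Gamma\le(1-t/4)\,\hat\Gamma.\qedhere
\]
\end{proof}

The same polytope shows that the geometric estimates cannot be improved.

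\begin{cor}\label{cor:sharp}
If $M\le2^{r^2}$, there is a symmetric convex body $U$ such that
\[
U\subseteq\{p_1\ge0,\ldots,p_m\ge0\}\subseteq(1+\delta)U,\qquad p_i\in\re[\xi]_d,
\]
forces $\delta\ge cM^{-2/r}$. For $m=1$ and $4^{-r}\le\delta\le c$, the least degree that achieves
these inclusions for every symmetric convex body lies between $cr/\sqrt\delta$ and
$Cr/\sqrt\delta$.
\end{cor}
\begin{proof}
Take $U$ from Theorem~\ref{thm:main}(ii), with $\PP$ Gaussian and $\epsilon=1/4$. Safety and
Lemma~\ref{lem:size} give $\hat\Gamma\le(1+\delta)^2\size(U)$. This proves the first claim.

Let $m=1$. The upper bound on the degree was noted after Theorem~\ref{thm:one}. Suppose that degree
$d$ suffices. If $N_d\le2^{r^2}$, then $\delta\ge cN_d^{-2/r}$ by the first claim. Otherwise
$\delta\ge4^{-r}>N_d^{-2/r}$. In both cases \eqref{eq:N} gives $1+d/r\ge c/\sqrt\delta$, and the
lower bound follows for small $\delta$.
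\end{proof}

For low degrees the saving is much larger than Theorem~\ref{thm:main}(ii) records.

\begin{theorem}\label{thm:low}
Let $\PP$ be log-concave elliptical, $0<\epsilon<1/2$, $m=1$ and $2\le d\le r$. Then
\[
\frac d{4r}\ \le\ \frac{\Gs}{\hat\Gamma}\ \le\ C\,\frac{d\log(2r/d)+\log(1/\epsilon)}r.
\]
\end{theorem}
\begin{proof}
Let $k=\lfloor d/2\rfloor\ge d/3$. Corollary~\ref{cor:one}, Lemma~\ref{lem:size} and
\eqref{eq:taubd} give $\Gs/\hat\Gamma\ge k/(k+r)\ge d/(4r)$.

For the upper bound, take $D=3E_{\hat\Gamma}$. By (F2), $1-\PP(D)\le\epsilon^2\le\epsilon/2$. Take
$S$ from Lemma~\ref{lem:net} with $\eta=\epsilon/2$. Then $U=\conv(S\cup-S)$ is safe, and
$\log(2|S|)\le C\log(N_d/\epsilon)$. By (F3) and Lemma~\ref{lem:size},
$\size(U)\le C\hat\Gamma\log(N_d/\epsilon)/r$. Finally, $N_d\le(2er/d)^d$.
\end{proof}

\subsection{General convex sets}
Theorem~\ref{thm:local} involves the symmetric part $U\cap(-U)$, which could be much smaller than
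$U$. For large $M$, an iteration shows that safety rules this out.

\begin{theorem}\label{thm:conv}
Let $\PP$ be log-concave elliptical and $0<\epsilon<1/2$. There is $C_\epsilon$ such that, if
$M\ge C_\epsilon^r$, every safe compact convex set $U$ satisfies
\[
\size(U)\ \ge\ \big(1+C_\epsilon\,u\,M^{-2/r}\big)^{-2}\,\hat\Gamma(\epsilon+e^{-u})
\qquad\text{for all }u\ge1.
\]
\end{theorem}
\begin{proof}
Put $W:=U\cap(-U)$, $\omega:=C_2M^{-2/r}$ and $G(s):=1-\PP(sU)$. The function $G$ is nonincreasing
and tends to $0$, since $0$ is interior to $U$. Theorem~\ref{thm:local} and safety give
\[
G(1+\omega s)\le\epsilon+1-\PP(sW)\qquad(s\ge1).
\]
Let $\beta:=(\epsilon+1/2)/2<1/2$. If $G(s)\le\beta$, then $1-\PP(sW)\le2\beta$ by symmetry of
$\PP$. Apply the last display at $ts$, together with (F2). We obtain
\begin{equation}\label{eq:boot}
G(s)\le\beta\quad\Longrightarrow\quad G(1+\omega ts)\le\epsilon+(2\beta)^{t/2}\qquad(s,t\ge1).
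\end{equation}
Choose $t_0\ge1$, depending only on $\epsilon$, with
$(2\beta)^{t_0/2}\le\min\{\beta-\epsilon,1/e\}$. For large $C_\epsilon$, the assumption on $M$
gives $\omega t_0\le1/4$. By \eqref{eq:boot}, $G(s)\le\beta$ then implies $G(1+s/4)\le\beta$.
Start from a large $s$ and iterate. The iterates tend to $4/3$, so $G(2)\le\beta$.

Now use \eqref{eq:boot} with $s=2$ and $t=t_0u$. It gives $\PP(\tau U)\ge1-\epsilon-e^{-u}$ for
$\tau=1+2\omega t_0u$. Lemma~\ref{lem:size} completes the proof.
\end{proof}

\section{Examples}\label{sc:ex}
We now estimate $\pi_*$, the infimum of $\PP(U)$ over all safe compact convex sets. Fix
$\epsilon\in(0,1/2)$ and let $r\to\infty$, with $m$ and $d$ depending on $r$. We always have
$\pi_*\le1-\epsilon$, since $E_{\hat\Gamma}$ is safe.

\begin{example}[Gaussian perturbation]\label{ex:gauss}
Let $\xi$ be Gaussian, and put $\kappa:=\sqrt r\,M^{-2/r}$. We show that
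\begin{equation}\label{eq:thr}
\pi_*\to1-\epsilon\iff\kappa\to0,\qquad\pi_*\to0\iff\kappa\to\infty,
\end{equation}
and that, for large $r$ and $\kappa\le c_\epsilon\sqrt r$,
\begin{equation}\label{eq:rate}
c_\epsilon(1+\kappa^2)\le\log(1/\pi_*)\le C_\epsilon(1+\kappa^2).
\end{equation}

Let $F_r(z)$ be the probability that a $\chi^2_r$ variable is at most $r+z\sqrt r$. By the central
limit theorem, $F_r(z)\to\Phi(z/\sqrt2)$ uniformly, where $\Phi$ is the standard normal
distribution function. Hence $\hat\Gamma(\epsilon)=r+(z_\epsilon+o(1))\sqrt r$ with
$z_\epsilon:=\sqrt2\,\Phi^{-1}(1-\epsilon)$. For each fixed $u\ge1$,
Theorems~\ref{thm:main}(ii) and~\ref{thm:conv} give
\begin{align}
\pi_*&\le F_r\big(z_\epsilon-c\kappa+o(1)\big)&&\text{if }M\le2^{r^2},\label{eq:up}\\
\pi_*&\ge F_r\big(z_{\epsilon+e^{-u}}-C_\epsilon u\kappa-o(1)\big)
&&\text{if }M\ge C_\epsilon^r.\label{eq:lo}
\end{align}
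Along a subsequence on which $\kappa$ is bounded away from $0$, the bound \eqref{eq:up} applies for
large $r$. It gives $\limsup\pi_*<1-\epsilon$, and $\pi_*\to0$ if $\kappa\to\infty$. Along a
subsequence on which $\kappa$ is bounded, \eqref{eq:lo} applies for large $r$. It gives
$\liminf\pi_*>0$. If $\kappa\to0$, it gives $\liminf\pi_*\ge1-\epsilon-e^{-u}$ for every $u$. This
proves \eqref{eq:thr}.

For $\kappa$ bounded by a large constant, \eqref{eq:rate} follows from \eqref{eq:lo} and
$\pi_*\le1-\epsilon$. For larger $\kappa$, it follows from \eqref{eq:up}, from \eqref{eq:lo} with
$u=1$, and from the standard bounds $e^{-Cz^2}\le F_r(-z)\le e^{-z^2/4}$ for $1\le z\le\sqrt r/2$.

For an individual constraint, \eqref{eq:N} shows that $\kappa$ has order $r^{5/2}/(r+d)^2$. So the
threshold degree is $r^{5/4}$, and
\[
e^{-C_\epsilon r^5/d^4}\le\pi_*\le e^{-c_\epsilon r^5/d^4}
\qquad(C_\epsilon r\le d\le r^{5/4}).
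\]
For $m=1$ and $2\le d=o(r)$, Theorem~\ref{thm:low} is the relevant estimate. When $\Gamma\le r$,
the probability of $E_\Gamma$ lies between $(c\Gamma/r)^{r/2}$ and $(C\Gamma/r)^{r/2}$. Hence the
infimum of $\PP(U)$ over safe symmetric convex bodies is $(d/r)^{(1/2+o(1))r}$. By contrast, every
safe ellipsoid has probability at least $1-\epsilon$.
\end{example}

\begin{example}[Uniform perturbation]
Let $\xi$ be uniform on an ellipsoid, and put $\kappa:=rM^{-2/r}$. Here
$\PP(E_\Gamma)=(\Gamma/(r+2))^{r/2}$ for $\Gamma\le r+2$. Under the conditions on $M$ in
\eqref{eq:up} and \eqref{eq:lo}, respectively, the same two theorems give
\[
\pi_*\le(1-\epsilon)\,e^{-c\kappa},\qquad
\pi_*\ge(1-\epsilon-e^{-u})\,e^{-C_\epsilon u\kappa}.
\]
The argument of Example~\ref{ex:gauss} again yields \eqref{eq:thr}. For $m=1$, the parameter
$\kappa$ has order $r^3/(r+d)^2$, so the threshold degree is $r^{3/2}$.
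\end{example}

\section{Conclusion and Discussions}\label{sc:con}
Under the assumptions of Theorem~\ref{thm:main}, the best change of norm reduces the size of the
quantile ellipsoid in \cite{RYZZ} by a fraction of order $M^{-2/r}$. For an individual Gaussian
constraint at a fixed risk level below $1/2$, safe convex sets of vanishing probability exist
exactly when $d=o(r^{5/4})$.

These results measure an uncertainty set by its probability, and they concern guarantees that hold
for all constraints of a given degree. They do not bound the objective gap of a particular instance.
They also do not assert that \eqref{eq:rob} is easy to solve over our polytopes. Two questions
remain open here. Is the factor $\log(2r/d)$ in Theorem~\ref{thm:low} necessary? Does
Theorem~\ref{thm:main}(i) hold without symmetry, that is, without the extra risk $e^{-u}$ in
Theorem~\ref{thm:conv}?

\begin{thebibliography}{99}

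\bibitem{BF} B\'ar\'any, I., F\"uredi, Z.: Approximation of the sphere by polytopes having few
vertices. \emph{Proc. Amer. Math. Soc.}, 102, 651--659 (1988)

\bibitem{Ba03} Barvinok, A.: Approximating a norm by a polynomial. In: \emph{Geometric Aspects of
Functional Analysis}, Lecture Notes in Math. 1807. Springer (2003). arXiv:math/0105069

\bibitem{Ba14} Barvinok, A.: Thrifty approximations of convex bodies by polytopes.
\emph{Int. Math. Res. Not.}, no. 16, 4341--4356 (2014)

\bibitem{BV} Barvinok, A., Veomett, E.: The computational complexity of convex bodies.
arXiv:math/0610325 (2006)

\bibitem{BN} Ben-Tal, A., Nemirovski, A.: Robust solutions of linear programming problems
contaminated with uncertain data. \emph{Math. Program.}, 88, 411--424 (2000)

\bibitem{BGK} Bertsimas, D., Gupta, V., Kallus, N.: Data-driven robust optimization.
\emph{Math. Program.}, 167, 235--292 (2018)

\bibitem{BEHW} Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.: Learnability and the
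Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 929--965 (1989)

\bibitem{BI} Bronshtein, E., Ivanov, L.: The approximation of convex sets by polyhedra.
\emph{Siberian Math. J.}, 16, 852--853 (1975)

\bibitem{CP} Carl, B., Pajor, A.: Gelfand numbers of operators with values in a Hilbert space.
\emph{Invent. Math.}, 94, 479--504 (1988)

\bibitem{FV} de Farias, D., Van Roy, B.: On constraint sampling in the linear programming approach
to approximate dynamic programming. \emph{Math. Oper. Res.}, 29, 462--478 (2004)

\bibitem{Gu} Gu\'edon, O.: Kahane--Khinchine type inequalities for negative exponent.
\emph{Mathematika}, 46, 165--173 (1999)

\bibitem{HW} Haussler, D., Welzl, E.: $\epsilon$-nets and simplex range queries.
\emph{Discrete Comput. Geom.}, 2, 127--151 (1987)

\bibitem{HHL} Hong, L., Huang, Z., Lam, H.: Learning-based robust optimization: Procedures and
statistical guarantees. \emph{Manag. Sci.}, 67, 3447--3467 (2021)

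\bibitem{KOS} Klivans, A., O'Donnell, R., Servedio, R.: Learning geometric concepts via Gaussian
surface area. In: \emph{Proc. 49th IEEE FOCS}, 541--550 (2008)

\bibitem{Li} Li, X.: Low-degree polynomial approximation of the cross-polytope.
arXiv:2609.17614 (2026)

\bibitem{LS} Lov\'asz, L., Simonovits, M.: Random walks in a convex body and an improved volume
algorithm. \emph{Random Structures Algorithms}, 4, 359--412 (1993)

\bibitem{NNR} Nasz\'odi, M., Nazarov, F., Ryabogin, D.: Fine approximation of convex bodies by
polytopes. \emph{Amer. J. Math.}, 142 (2020). arXiv:1705.01867

\bibitem{Pi} Pisier, G.: \emph{The Volume of Convex Bodies and Banach Space Geometry}.
Cambridge University Press (1989)

\bibitem{RYZZ} Rao, B., Yang, L., Zhou, G., Zhong, S.: Robust approximation of chance constrained
optimization with polynomial perturbation. arXiv:2211.13395 (2022)

\end{thebibliography}
\end{document}
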